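# A short proof of the profile likelihood formula of Likelihood-based Imprecise Regression

Claude

*Autonomous unpublished manuscript*

*Keywords:* Imprecise data; Profile likelihood; Empirical likelihood; Quantile estimation; Coupling

## Abstract

We give a short proof of the formula of Cattaneo and Wiencierz for the nonparametric profile likelihood of a quantile of the absolute regression residuals. The assumptions are those of the original theorem: the data are independent and identically distributed, the observations are arbitrary nonempty sets, and each may fail to contain the precise value with probability at most $\varepsilon$.

The upper bound follows from the inequality of arithmetic and geometric means, and a model attaining it is built from one uniform random variable. No identification region or constrained maximizer has to be characterized. Repeated and disconnected observations need no separate treatment.

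## 1. Introduction

An imprecise observation reports a set in place of a value, and the report may be wrong. Likelihood-based Imprecise Regression (LIR), introduced by Cattaneo and Wiencierz [2,3] and developed in [4,11], is a regression methodology for such data. It evaluates a candidate function through the profile likelihood of a quantile of the absolute residuals. The central result [3, Theorem 1] expresses this likelihood by two counts: the number of observations meeting a closed band around the function, and the number contained in the corresponding open band.

The earlier work related to this result is of two kinds. The first concerns the formula itself. For precise and correct data it is essentially Owen's empirical likelihood ratio for a quantile [7,8], and profile likelihoods for incomplete data are studied in [12]. The second concerns the tools. Bounding a likelihood by means of a nonnegative function with expectation at most 1 is a known duality argument, found in work on multinomial likelihood [5] and on betting and e-variables [6,10]. Representing two random objects as functions of one uniform variable is the classical monotone coupling. General results on the distributions of points selected from a random set go back to [1,9].

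In the present paper, we combine elementary forms of these two tools to prove [3, Theorem 1] in full generality. The theorem and the maximizing distribution of the imprecise data are due to [3], and our contribution is the simpler derivation. None of the cited results is used in the proofs.

Section 2 describes the model and establishes two short lemmas. In Section 3 we deduce the theorem and compare the argument with the original one.

## 2. Imprecise data

We work in the fully nonparametric model of [3]. The precise data $V_1,\dots,V_n$ take values in a set $\mathcal V$, and the imprecise data $V_1^*,\dots,V_n^*$ take values in a family $\mathcal V^*\subseteq 2^{\mathcal V}$. Fix $\varepsilon\in[0,1]$. The model $\mathcal P$ consists of all probability measures $P$ under which the pairs $(V_i,V_i^*)$ are independent copies of a pair $(V,V^*)$ with

$$P(V\notin V^*)\le\varepsilon. \tag{1}$$

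Every joint distribution satisfying (1) is allowed. We observe $V_1^*=A_1,\dots,V_n^*=A_n$, where the sets $A_i\in\mathcal V^*$ are nonempty and not necessarily distinct. The events $V\in V^*$ and $V^*=A_i$ are assumed to be measurable.

### 2.1. Likelihood

Write $P_{V^*}(A)=P(V^*=A)$. The normalized likelihood of $P\in\mathcal P$ is

$$lik(P)=\frac{\prod_{i=1}^n P_{V^*}(A_i)}{\sup_{P'\in\mathcal P}\prod_{i=1}^n P'_{V^*}(A_i)}.$$

Let $\mathcal A=\{A_1,\dots,A_n\}$, and let $\hat\mu(A)$ be the relative frequency of $A\in\mathcal A$ in the sample. For any nonnegative function $w$ defined at least on $\mathcal A$, put

$$\ell(w)=\prod_{i=1}^n\frac{w(A_i)}{\hat\mu(A_i)}.$$

**Lemma 1.** *For all such $w$ and all $P\in\mathcal P$,*

$$\ell(w)\le\Big(\sum_{A\in\mathcal A}w(A)\Big)^n\qquad\text{and}\qquad lik(P)=\ell(P_{V^*}).$$

**Proof.** Each $A\in\mathcal A$ occurs $n\hat\mu(A)$ times in the sample, so the $n$ factors of $\ell(w)$ have arithmetic mean $\sum_{A\in\mathcal A}w(A)$. The first claim is thus the inequality of arithmetic and geometric means. It gives $\ell(P_{V^*})\le1$, with equality for the model in which $V^*$ has distribution $\hat\mu$ and $V$ is a chosen point of $V^*$. Hence the denominator of $lik$ is $\prod_i\hat\mu(A_i)$. □

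### 2.2. Construction of the precise data

We say that two sets *meet* if they intersect, and that one *misses* the other if they do not. Let $p\in(0,1)$, and let $L,U$ be nonempty measurable sets with $L\cup U=\mathcal V$. In Section 3, the condition defining a $p$-quantile will take the form

$$P(V\in L)\ge p\qquad\text{and}\qquad P(V\in U)\ge1-p. \tag{2}$$

**Lemma 2.** *Let $\mu$ be a probability distribution on finitely many nonempty members of $\mathcal V^*$, giving mass $a$ to those missing $U$ and mass $b$ to those missing $L$. If*

$$a\le p+\varepsilon\qquad\text{and}\qquad b\le1-p+\varepsilon,$$

*then some $P\in\mathcal P$ with $P_{V^*}=\mu$ satisfies (2).*

**Proof.** No nonempty set misses both $L$ and $U$. We can therefore cut $(0,1]$ into consecutive left-open, right-closed intervals, one of length $\mu(A)$ for each set $A$, placing the sets that miss $U$ first and those that miss $L$ last. Let $T$ be uniform on $(0,1]$, and let $V^*$ be the set whose interval contains $T$.

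Choose $V$ in $L$ if $T\le p$ and in $U$ if $T>p$, taking it in $V^*$ whenever possible. (One point is fixed for each set and each of the two alternatives, so $V$ has finitely many values.) Then (2) holds, and $V\notin V^*$ only if

$$1-b<T\le p\qquad\text{or}\qquad p<T\le a.$$

Each of these events has probability at most $\varepsilon$, and at least one is empty because $a\le1-b$. Hence (1) holds. □

**Example 1.** Let $\mathcal V=\mathbb R$, $L=\{v:|v|\le1\}$, and $U=\{v:|v|\ge1\}$. Suppose that $\{0,2\}$ is observed once and $[2,3]$ three times. For $\mu=\hat\mu$ we have $a=0$ and $b=0.75$, so Lemma 2 applies with $p=0.2$ and $\varepsilon=0$. Its construction yields, for instance, the pairs $(0,\{0,2\})$, $(2,\{0,2\})$, and $(2,[2,3])$, with probabilities $0.2$, $0.05$, and $0.75$.

## 3. Regression

Now let $\mathcal V=\mathcal X\times\mathbb R$ and $V=(X,Y)$. Fix $p\in(0,1)$ and a measurable function $f:\mathcal X\to\mathbb R$, with absolute residual $R_f=|Y-f(X)|$. The set of $p$-quantiles of $R_f$ under $P$ is

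$$Q_f(P)=\{q:P(R_f<q)\le p\le P(R_f\le q)\}.$$

Let $\mathcal R_f=\{|y-f(x)|:(x,y)\in A,\ A\in\mathcal V^*\}$. As in [3], the domain $\mathcal Q_f$ of the profile likelihood consists of all $q\in[0,+\infty)$ with the following two properties:

- if $p>\varepsilon$, then $r\le q$ for some $r\in\mathcal R_f$;
- if $1-p>\varepsilon$, then $r\ge q$ for some $r\in\mathcal R_f$.

The profile likelihood is

$$lik_{Q_f}(q)=\sup\{lik(P):P\in\mathcal P,\ q\in Q_f(P)\},$$

with $\sup\varnothing=0$. This agrees with the definition by confidence regions in [3], since the supremum exceeds $\beta\in(0,1)$ exactly when $q\in Q_f(P)$ for some $P$ with $lik(P)>\beta$.

### 3.1. Determination of the profile likelihood

Consider the closed and open bands

$$\overline B_{f,q}=\{(x,y):|y-f(x)|\le q\},\qquad \underline B_{f,q}=\{(x,y):|y-f(x)|<q\},$$

and the counts

$$\overline k_f(q)=\#\{i:A_i\cap\overline B_{f,q}\ne\varnothing\},\qquad \underline k_f(q)=\#\{i:A_i\subseteq\underline B_{f,q}\}.$$

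For $s\in[0,1]$ and $t\in(0,1)$, with the convention $0^0=1$, let

$$\lambda(s,t)=\frac{t^s(1-t)^{1-s}}{s^s(1-s)^{1-s}}.$$

**Theorem 1** (Cattaneo and Wiencierz [3])**.** *In the model of Section 2, for every $p\in(0,1)$, every measurable $f$, and every $q\in\mathcal Q_f$,*

$$lik_{Q_f}(q)=\begin{cases}
\lambda\big(\overline k_f(q)/n,\ p-\varepsilon\big)^n&\text{if }\ \overline k_f(q)<(p-\varepsilon)n,\\[2pt]
1&\text{if }\ [\underline k_f(q),\overline k_f(q)]\cap[(p-\varepsilon)n,(p+\varepsilon)n]\ne\varnothing,\\[2pt]
\lambda\big(\underline k_f(q)/n,\ p+\varepsilon\big)^n&\text{if }\ \underline k_f(q)>(p+\varepsilon)n.
\end{cases}$$

**Proof.** The sets $L=\overline B_{f,q}$ and $U=\mathcal V\setminus\underline B_{f,q}$ are nonempty and cover $\mathcal V$, and $q\in Q_f(P)$ is exactly condition (2).

In the second case, Lemma 2 applies to $\hat\mu$, for which $a=\underline k_f(q)/n$ and $b=1-\overline k_f(q)/n$. By Lemma 1, the resulting model has likelihood $\ell(\hat\mu)=1$.

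In the first case, put $s=\overline k_f(q)/n$ and $t=p-\varepsilon$, so that $0\le s<t<1$. For $A\in\mathcal A$, define

$$h(A)=\begin{cases}s/t&\text{if $A$ meets $L$},\\ (1-s)/(1-t)&\text{if $A$ misses $L$}.\end{cases}$$

Then $h>0$ on $\mathcal A$ (the first value does not occur when $s=0$), and $\prod_i h(A_i)=\lambda(s,t)^{-n}$. We obtain the upper bound by multiplying by $h$, and the lower bound by dividing by $h$.

Let $P\in\mathcal P$ satisfy (2), and let $m$ be the mass that $P_{V^*}$ gives to the observed sets missing $L$. If $V^*$ misses $L$, then $V\notin L$ or $V\notin V^*$, so $m\le1-p+\varepsilon=1-t$. Therefore

$$\sum_{A\in\mathcal A}h(A)P_{V^*}(A)\le\frac st\,(1-m)+\frac{1-s}{1-t}\,m\le1,$$

because the middle expression increases with $m$ and equals 1 at $m=1-t$. Lemma 1 gives

$$lik(P)=\lambda(s,t)^n\,\ell(hP_{V^*})\le\lambda(s,t)^n.$$

Conversely, $\mu=\hat\mu/h$ gives mass $1-t$ to the sets missing $L$ and, if $s>0$, mass $t$ to those meeting $L$. If $s=0$, place this mass $t$ on any member of $\mathcal V^*$ meeting $L$. Such a member exists because $q\in\mathcal Q_f$ and $p>\varepsilon$, and it lies outside $\mathcal A$. Now $b=1-p+\varepsilon$ and $a\le1-b\le p+\varepsilon$, so Lemma 2 provides a model satisfying (2) with likelihood $\ell(\hat\mu/h)=\lambda(s,t)^n$.

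The third case is the first with $(L,p)$ and $(U,1-p)$ interchanged. This exchange preserves (2), swaps the two properties defining $\mathcal Q_f$, and replaces $\overline k_f(q)$ by $n-\underline k_f(q)$. The stated value follows from $\lambda(1-s,1-t)=\lambda(s,t)$. □

**Example 2.** The sets in Example 1 correspond to a singleton $\mathcal X$, with $f=0$ and $q=1$. Take now $p=0.6$ and $\varepsilon=0.1$, so that $s=1/4$ and $t=1/2$. The function $h$ equals $1/2$ at $\{0,2\}$ and $3/2$ at $[2,3]$, and thus $lik_{Q_f}(1)=2\,(2/3)^3=16/27$. This value is attained by giving the pairs $(0,\{0,2\})$, $(0,[2,3])$, and $(2,[2,3])$ the probabilities $0.5$, $0.1$, and $0.4$. Only in the second pair is the observation incorrect.

### 3.2. Comparison with the original proof

The proof in [3] is the simplest earlier one known to us, although we have not compared the full texts of [2,4,11]. The argument above keeps its three cases and simplifies it in three respects.

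First, the original proof transfers the problem to a second profile likelihood, defined through the identification regions of the quantile [3, Lemma 2]. Here the upper bound is obtained directly for each $P$, and one model suffices for the lower bound.

Second, in the first case the original proof describes all constrained maximizers of the likelihood [3, Eq. (3)] and leaves this optimization to the reader. It then evaluates the likelihood separately for zero and positive counts, with an additional argument for ties. Here the function $h$ gives both the bound and a distribution attaining it, and Lemma 1 already accounts for ties.

Third, in the second case the original proof moves conditional probability onto the set $\overline B_{f,q}\setminus\underline B_{f,q}$, where the residual equals $q$, and determines the extreme probabilities of the two bands. It takes the number of observations meeting that set to be $\overline k_f(q)-\underline k_f(q)$. This can fail for disconnected observations: in Example 1 the difference is 1, but no observation contains a point with residual 1. Lemma 2 needs no such point, since the quantile condition holds by construction and only the error probability has to be checked. It therefore also settles this situation, in which the theorem remains true as stated.

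## 4. Conclusion

We have derived the profile likelihood formula of LIR, under its original assumptions, from the inequality of arithmetic and geometric means and a coupling on the unit interval. The proof also shows that, for each $q\in\mathcal Q_f$, the supremum defining the profile likelihood is attained by a finitely supported distribution of $(V,V^*)$.
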